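# A Distributed Method for Network Utility Maximization with Nearly Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed methods for network utility maximization typically come with one of two guarantees: a fast rate whose constants deteriorate with the network, or a nearly network-independent bound of order $1/\epsilon$ or worse. This paper determines the worst-case number of communication rounds, up to logarithmic factors. We consider fixed routes, synchronous exchange of real numbers, and utilities whose relative risk aversion lies between $\alpha>0$ and a fixed constant. We give a deterministic primal-dual method that finds a feasible allocation of relative accuracy $\epsilon$ in $O(\log^4N/\sqrt{\alpha\epsilon})$ rounds. Here $N$ bounds the network size, the range of the utility weights, $1/\alpha$ and $1/\epsilon$. The method uses no matrix inversion, consensus step or line search. When $\epsilon$ is at most a small constant times $\alpha$, we show that every distributed algorithm, Newton-type or otherwise, needs $\Omega(1/\sqrt{\alpha\epsilon})$ rounds on some network.**

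## I. INTRODUCTION

Rate allocation in networks is usually carried out by letting links adjust prices and sources respond to them [3], [4]. Such dual methods use only local information, but they can be very slow on large networks. For minimum cost flow, Jadbabaie, Ozdaglar and Zargham [1] replaced them by a Newton method whose direction and stepsize are computed by consensus iterations. They proposed extending the approach to *network utility maximization* (NUM), which was done in [2]. These methods converge superlinearly to an error neighborhood in terms of outer iterations. The length of each inner loop, however, depends on the network and on the Hessian. This leaves open how many communication rounds are needed in total when no conditioning is assumed.

We answer this question for NUM. Each of $n$ sources sends along a fixed route and has a concave utility $U_j$ for its rate, and the total utility is to be maximized subject to $m$ link capacities. Suppose that $\alpha\le -xU_j''(x)/U_j'(x)\le\beta$, where $\alpha>0$ and $\beta$ is a constant. This covers weighted proportional fairness and the $\alpha$-fair utilities [5]. We show that the round complexity at relative accuracy $\epsilon\le c(\beta)\alpha$ is $1/\sqrt{\alpha\epsilon}$, up to logarithmic factors (Theorems 1 and 2). For proportional fairness, the same number of rounds also gives near-optimal prices (Corollary 1).

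Two difficulties must be overcome. First, a link can change its price quickly only if it knows that the rates crossing it will stay in a narrow range. Near the optimum the necessary range is narrow on average, but some sources must still move far, and they cannot be identified in advance. We therefore let each source widen its own range, but only after accumulating enough pressure against the current limit. Second, the overload caused by a wide range must be removed without penalizing everyone. We let each source give back an amount proportional to its own range, and we show that the accumulated pressure pays for this. The resulting error is proportional to the *sum* of the utility changes needed to reach the optimum. Restarting then gives the square-root dependence on $\epsilon$.

The closest earlier work concerns width-independent algorithms for fair packing. Marašević, Stein and Zussman [6] obtained a bound polynomial in $1/\epsilon$, and Diakonikolas, Fazel and Orecchia [7] reduced it to order $\epsilon^{-2}$. For proportional fairness, Criado, Martínez-Rubio and Pokutta [8] obtained order $\epsilon^{-1}$ in our normalization, the best such bound known to us. The accelerated dual method of Beck, Nedić, Ozdaglar and Teboulle [9] has a $1/k^2$ dual rate, with constants that depend polynomially on the network and on the curvature of the utilities.

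Several ingredients are borrowed. Pairing exponential prices with a price-weighted quadratic term is Sherman's area-convex regularization [10]. It was applied to packing linear programs, with polynomial dependence on the width, in [11]. The extrapolated load follows Chambolle and Pock [12], virtual queues are used as in [13], and the lower bound adapts a classical parity argument [14]. The new ingredients are the rule for widening ranges and its analysis.

Section II states the problem and the method. Section III proves the convergence results, Section IV proves the lower bound, and Section V concludes.

*Basic Notation and Notions:* We write $u\cdot v$ for the scalar product, $\mathbf 1$ for the all-one vector, and $[a]_+=\max\{a,0\}$. Vector inequalities hold componentwise. Superscripts $t$ and $\tau$ denote iterations, and $\Delta a^t=a^t-a^{t-1}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\beta$.

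## II. NETWORK UTILITY MAXIMIZATION PROBLEM

After dividing each link constraint by its capacity, the problem reads

$$\text{maximize } U(x)=\sum_{j=1}^nU_j(x_j)\quad\text{subject to } Ax\le\mathbf 1,\ x\ge0. \tag{1}$$

Here $A$ is any nonnegative $m\times n$ matrix without zero rows or columns. We measure each rate in units of the bottleneck capacity of its route, so that $\max_iA_{ij}=1$. In particular, feasible rates are at most 1.

***Assumption 1:*** Each $U_j$ is twice continuously differentiable on $(0,\infty)$ with $U_j'>0$. For some $0<\alpha\le\beta$ and $\Lambda\ge1$,

$$\alpha\le-\frac{xU_j''(x)}{U_j'(x)}\le\beta\quad\text{for all }x>0,\qquad \Lambda^{-1}\le U_j'(1)\le\Lambda .$$

The utilities are then strictly concave with infinite slope at zero, so (1) has a unique solution $x^*$, which is positive. Let

$$W=\sum_jx_j^*U_j'(x_j^*).$$

We call $x$ *$\epsilon$-optimal* if it is feasible and $U(x^*)-U(x)\le\epsilon W$. For $U_j=w_j\ln x_j$ we have $W=\sum_jw_j$. For $U_j=w_jx_j^{1-\alpha}/(1-\alpha)$ we have $W=(1-\alpha)U(x^*)$.

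### A. Dual Subgradient Method

The Lagrangian and the dual function are

$$\mathcal L(x,p)=U(x)-p\cdot(Ax-\mathbf 1),\qquad d(p)=\sup_{x>0}\mathcal L(x,p).$$

In the dual subgradient method, source $j$ learns its route price $q_j=(A^\top p)_j$ and maximizes $U_j(x_j)-q_jx_j$. Link $i$ then learns its load $(Ax)_i$ and adjusts $p_i$.

We keep this pattern of communication. In one *round*, messages pass between sources and links with $A_{ij}>0$. Each iteration of our method takes two rounds, in which a source learns only its route price and a link learns only two weighted sums over its sources.

### B. Primal-Dual Method with Adaptive Ranges

The method runs in stages. A stage starts from a feasible vector $y$, performs $\tau$ iterations, and outputs the starting vector of the next stage. It uses a parameter $M=2^h$, with $h\ge7$ an integer, and the constants

$$\gamma=2^\beta,\quad L=6h,\quad K=15h,\quad\kappa=K^2,\quad\Theta=8\gamma\kappa,\quad p_{\min}=M^{-7}.$$

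*1) Pieces:* Each source $j$ divides the rates around $y_j$ into two chains of intervals, called *pieces*. The upper chain has sign $\sigma=1$ and $L$ pieces. The lower chain has sign $\sigma=-1$ and $4h-1$ pieces, the last of which is called *spare*. Put

$$\rho_k=2^{k-1}M^{-4}y_j,\qquad s_0=0,\qquad s_k=\rho_1+\dots+\rho_k=\rho_{k+1}-\rho_1 .$$

Piece $k$ extends from $y_j+\sigma s_{k-1}$ to $y_j+\sigma s_k$. Its value at fill level $\xi\in[0,1]$, its initial slope, and its worth are

$$v_k(\xi)=U_j\big(y_j+\sigma(s_{k-1}+\rho_k\xi)\big)-U_j(y_j+\sigma s_{k-1}),$$

$$g_k=U_j'(y_j+\sigma s_{k-1}),\qquad\omega_k=\rho_kg_k .$$

Each $v_k$ is concave. We suppress the source and the chain of a piece. Unless stated otherwise, $\sum_k$ runs over all pieces of all sources, and $\sum_{k\in j}$ runs over both chains of source $j$.

*2) Iterations:* Initially only the first piece of each chain is *active*. Inactive pieces have $\xi^t_k=\theta^t_k=\nu^t_k=0$. Let $b_j^t$ be the total width of the pieces of source $j$ that are active in iteration $t$, and define

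$$x_j^t=y_j+\sum_{k\in j}\sigma\rho_k\xi_k^t,\qquad f_j^t=\tfrac14\sum_{k\in j}\rho_k(\xi_k^t)^2 .$$

Start from $\xi^0=\theta^0=0$, $Q^0=0$ and $u^0=Ay-\mathbf 1$. For $t=1,\dots,\tau$, perform the following steps.

**(a)** Link $i$ computes $B_i^t=(Ab^t)_i$ and sets

$$Q_i^t=[Q_i^{t-1}+u_i^{t-1}]_+,\qquad p_i^t=p_{\min}\exp\frac{Q_i^t}{KB_i^t}.$$

**(b)** Source $j$ learns $q_j^t=(A^\top p^t)_j$. For each of its active pieces, with $c_k^t=\rho_kq_j^t$, it sets

$$\xi_k^t=\arg\max_{0\le\xi\le1}\big\{v_k(\xi)-\sigma c_k^t\xi-\tfrac14c_k^t\xi^2+\theta_k^{t-1}\xi\big\},\qquad\theta_k^t=\tfrac12c_k^t\xi_k^t .$$

It defines the multiplier $\nu_k^t$ by

$$v_k'(\xi_k^t)-\sigma c_k^t=\theta_k^t-\theta_k^{t-1}+\nu_k^t. \tag{2}$$

By optimality, $\nu_k^t>0$ implies $\xi_k^t=1$, and $\nu_k^t<0$ implies $\xi_k^t=0$.

**(c)** Let $Z_k^t=\sum_{s\le t}[\nu_k^s]_+$ be the accumulated *pressure* on piece $k$. If $k$ is the last active piece of its chain and $Z_k^t\ge\Theta\omega_k$, then piece $k+1$ is active from iteration $t+1$ on, provided that it exists and is not spare.

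**(d)** The links compute $u^t=A(x^t+\Delta x^t-\Delta f^t)-\mathbf 1$.

*3) Output:* The stage returns

$$y^+=\frac1\tau\sum_{t=1}^\tau x^t-\frac\kappa\tau\,b^\tau,\qquad\bar p=\frac1\tau\sum_{t=1}^\tau p^t. \tag{3}$$

## III. CONVERGENCE ANALYSIS

We first analyze one stage under the following size conditions, which will be met with $M=N^{O(1)}$.

***Assumption 2:*** We have $n,m\le M$ and $\kappa\le\tau\le M$. The vector $y$ is feasible, and for all $j$,

$$y_j\ge1/M,\qquad U_j'(y_j)\ge1/M,\qquad U_j'(y_j/2)\le M .$$

Assumptions 1 and 2 are in force in Propositions 1–4. We record three elementary facts.

First, the upper chain has total width between $M/2$ and $M^2$. The lower chain has total width less than $y_j/2$, and at least $y_j/8$ without its spare piece. Moreover,

$$2M^{-5}\le b_j^t\le2M^2,\qquad 0<x_j^t\le2M^2,\qquad b_j^t\le b_j^{t+1}\le3b_j^t. \tag{4}$$

Second, Assumption 1 gives $U_j'(x/2)\le\gamma U_j'(x)$. Since $y_j+s_k\le2(y_j+s_{k-1})$, the upper chain satisfies $g_{k+1}\le g_k\le\gamma g_{k+1}$. On the lower chain, the $g_k$ increase and all slopes lie in $[g_1,\gamma g_1]$.

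Third, for arbitrary fill levels and $x_j=y_j+\sum_{k\in j}\sigma\rho_k\xi_k$,

$$U_j(x_j)\ge U_j(y_j)+\sum_{k\in j}v_k(\xi_k). \tag{5}$$

To see this, let $g=U_j'(x_j)$. The sum $\sum_{k\in j}(v_k(\xi_k)-g\sigma\rho_k\xi_k)$ is the integral of $\operatorname{sign}(s-y_j)(U_j'(s)-g)$ over a union of disjoint intervals. This integrand is nonnegative between $y_j$ and $x_j$ and nonpositive elsewhere. The sum is therefore at most $U_j(x_j)-U_j(y_j)-g(x_j-y_j)$, which is (5).

### A. Basic Relation

Let $X^t=Ax^t-\mathbf 1$, $F^t=Af^t$, $B^0=B^1$ and $p^0=p_{\min}\mathbf 1$, and define $c_k^0$ from $p^0$ as in step (b). For $t\ge1$, put

$$Y^t=\Delta X^t-\Delta F^t,\qquad\delta_i^t=\sum_jA_{ij}\sum_{k\in j}\rho_k|\Delta\xi_k^t|,\qquad V_i^t=\frac{p_i^{t-1}(\delta_i^t)^2}{B_i^t},$$

and let these three quantities vanish at $t=0$. Then $u^t=X^t+Y^t$. For every link and $t\ge1$,

$$|\Delta F_i^t|\le\tfrac12\delta_i^t,\qquad|Y_i^t|\le\tfrac32\delta_i^t,\qquad\delta_i^t\le B_i^t .$$

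Feasibility of $y$ gives $X^t\le B^t$, and so $u^t\le\frac52B^t$. As $B^t$ is nondecreasing, prices rise slowly:

$$p^t\le e^{5/(2K)}p^{t-1}=e^{1/L}p^{t-1}\le2p^{t-1}. \tag{6}$$

***Proposition 1:*** We have

$$\sum_{t=1}^\tau\Big(p^t\cdot X^t-p^{t-1}\cdot\Delta F^t+\tfrac14\mathbf 1\cdot V^t\Big)\ge\big(K-\tfrac32\big)\,p^\tau\cdot B^\tau-\frac1M .$$

*Proof:* Fix a link and omit its index. Expanding the definitions gives

$$p^tX^t-p^{t-1}\Delta F^t=p^tu^{t-1}+\big(p^tY^t-p^{t-1}Y^{t-1}\big)+\Delta p^t\big(\Delta F^t-Y^{t-1}\big). \tag{7}$$

Let $H^t=KB^tp^t$ and $r^t=Q^t/(KB^t)$. A direct calculation shows that

$$\Delta H^t=p^t\Delta Q^t+p^t(1-r^t)K\Delta B^t-KB^{t-1}\Big(p^t\ln\frac{p^t}{p^{t-1}}-p^t+p^{t-1}\Big).$$

We bound the three terms in turn.

- We have $p^t\Delta Q^t\le p^tu^{t-1}+p_{\min}|u^{t-1}|$. Indeed, $\Delta Q^t\ne u^{t-1}$ only if $Q^t=0$, and then $p^t=p_{\min}$ and $\Delta Q^t\le0$.
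- We have $p^t(1-r^t)=p_{\min}e^{r^t}(1-r^t)\le p_{\min}$, and $\Delta B^t\ge0$.
- The last parenthesis is at least $(\Delta p^t)^2/(2\max\{p^t,p^{t-1}\})$. By (6), this is at least $(\Delta p^t)^2/(4p^{t-1})$.

Hence

$$p^tu^{t-1}\ge\Delta H^t+\frac{KB^{t-1}(\Delta p^t)^2}{4p^{t-1}}-p_{\min}\big(K\Delta B^t+|u^{t-1}|\big).$$

By the arithmetic-geometric mean inequality, the quadratic term here plus the last term of (7) is at least

$$-\frac{p^{t-1}}{KB^{t-1}}\big(\tfrac12\delta^t+\tfrac32\delta^{t-1}\big)^2\ge-\frac5{2K}\big(3V^t+2V^{t-1}\big).$$

The last step uses the Cauchy–Schwarz inequality, (4) and (6). Since $K\ge50$, these terms sum to at least $-\frac14\sum_tV^t$.

Now sum (7) over $t$, using $H^0=p_{\min}KB^0$ and $|Y^\tau|\le\frac32B^\tau$. This gives the claim for one link, with error $p_{\min}(KB^\tau+\sum_t|u^{t-1}|)$. By (4), $B^\tau\le2M^3$ and $|u^t|\le5M^3$. Since $K\le M$, the errors of all links add up to at most $7M^{-2}\le1/M$. ∎

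For comparison levels $\zeta_k\in[0,1]$, define $z_j(\zeta)=y_j+\sum_{k\in j}\sigma\rho_k\zeta_k$ and the profit $\pi_k^t(\xi)=v_k(\xi)-\sigma c_k^t\xi$. The profit that the comparison levels would earn on inactive pieces is

$$R(\zeta)=\sum_k\ \sum_{t:\ k\text{ inactive}}\pi_k^t(\zeta_k).$$

***Proposition 2:*** For all such $\zeta$,

$$\sum_{t=1}^\tau\sum_k\big(v_k(\zeta_k)-v_k(\xi_k^t)\big)-\tau\,\bar p\cdot\big(Az(\zeta)-\mathbf 1\big)+(K-2)\,p^\tau\cdot B^\tau\le R(\zeta)-\sum_k(1-\zeta_k)Z_k^\tau+\frac1M .$$

*Proof:* For an active piece, concavity and (2) give

$$\pi_k^t(\zeta_k)-\pi_k^t(\xi_k^t)\le\Delta\theta_k^t(\zeta_k-\xi_k^t)-(1-\zeta_k)[\nu_k^t]_+ .$$

For an inactive piece the right side vanishes, and the left side is counted in $R(\zeta)$. For every piece, the definition of $\theta$ yields

$$-\Delta\theta_k^t\,\xi_k^t=\theta_k^{t-1}\xi_k^{t-1}-\theta_k^t\xi_k^t+\tfrac14c_k^{t-1}\big((\xi_k^t)^2-(\xi_k^{t-1})^2-(\Delta\xi_k^t)^2\big).$$

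The Cauchy–Schwarz inequality at each link gives $\sum_kc_k^{t-1}(\Delta\xi_k^t)^2\ge\mathbf 1\cdot V^t$. Also $\sum_k\theta_k^\tau\zeta_k\le\frac12p^\tau\cdot B^\tau$. Summing over $t$ and $k$, we obtain

$$\sum_{t,k}\big(\pi_k^t(\zeta_k)-\pi_k^t(\xi_k^t)\big)\le R(\zeta)-\sum_k(1-\zeta_k)Z_k^\tau+\tfrac12p^\tau\cdot B^\tau+\sum_t\big(p^{t-1}\cdot\Delta F^t-\tfrac14\mathbf 1\cdot V^t\big).$$

The left side equals

$$\sum_{t,k}\big(v_k(\zeta_k)-v_k(\xi_k^t)\big)-\tau\,\bar p\cdot\big(Az(\zeta)-\mathbf 1\big)+\sum_tp^t\cdot X^t .$$

The result follows from Proposition 1. ∎

### B. The Activation Rule

We next show that the cost of waiting to activate a piece does not grow with $\tau$.

***Proposition 3:*** If $\zeta$ vanishes on the spare pieces, then

$$R(\zeta)\le13L\gamma\Theta\sum_{l:\ \zeta_l>0}\omega_l .$$

*Proof:* Fix a piece $l$ that is not spare, and write $q^t$ for the route price of its source. By concavity, $\pi_l^t(\zeta_l)\le\zeta_l\rho_l\,\sigma(g_l-q^t)$. The iterations in which $l$ is inactive split into fewer than $L$ periods $P_k$, $k<l$, where $P_k$ consists of the iterations in which $k$ is the last active piece of the chain. It suffices to prove that

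$$\sum_{t\in P_k}\sigma(g_l-q^t)\le13\gamma\Theta g_l. \tag{8}$$

Let $t'$ be the last iteration of a nonempty period $P_k$. Piece $k$ enters the period with $\theta_k=0$, and $Z_k^{t'-1}<\Theta\omega_k$. Since $v_k'\ge\sigma\rho_kg_{k+1}$, summing (2) gives

$$\rho_k\sum_{t\in P_k}\sigma(g_{k+1}-q^t)\le\Theta\omega_k+\theta_k^{t'}+[\nu_k^{t'}]_+. \tag{9}$$

*Upper chain.* We claim that, for all $t$,

$$\theta_k^t\le\omega_k,\qquad\nu_k^t\le2\omega_k. \tag{10}$$

The first bound is immediate if $\xi_k^t=0$ or $c_k^t\le\omega_k$. Otherwise $\nu_k^t\ge0$ and $v_k'\le\omega_k<c_k^t$, so (2) gives $\theta_k^t\le\theta_k^{t-1}$, and induction applies. The second bound then follows from (2).

By (9) and (10),

$$\sum_{t\in P_k}(g_{k+1}-q^t)\le(\Theta+3)g_k\le2\gamma\Theta g_{k+1}.$$

Since $g_l\le g_{k+1}$ and $q^t\ge0$, we have $g_l-q^t\le(g_l/g_{k+1})(g_{k+1}-q^t)$. This proves (8).

*Lower chain.* Let $\bar q=2\gamma(\Theta+1)g_1$. If $q^t>\bar q$, then by (2) the last active piece $a$ satisfies

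$$\nu_a^t\ge\rho_a\big(q^t/2-\gamma g_1\big)\ge\Theta\omega_a .$$

Thus every such iteration activates a new piece, as long as $l$ is inactive.

Suppose that $l$ is inactive in iteration $t$ and $q^t>e\bar q$. We have $q^1\le mp_{\min}\le g_1$. By (6), it follows that $t>L$ and that the route price exceeded $\bar q$ in each of the preceding $L$ iterations. These iterations would have activated $l$, a contradiction. Hence $q^t\le e\bar q\le6\gamma\Theta g_1$ while $l$ is inactive.

By (2), $\nu_k^{t'}\le c_k^{t'}+\theta_k^{t'-1}$. Therefore $\theta_k^{t'}+[\nu_k^{t'}]_+\le12\gamma\Theta\rho_kg_1$. Substituting in (9) and using $g_1\le g_k\le g_{k+1}\le g_l$ proves (8). ∎

### C. Global Convergence of the Method

*1) Progress in One Stage:* Let $G=14\gamma^2L\Theta=O(h^3)$.

***Proposition 4:*** The vector $y^+$ is feasible and $y^+\ge y/2$. For every $z$ with $0<z\le M\mathbf 1$,

$$U(y^+)\ge\tfrac78U(y)+\tfrac18\mathcal L(z,\bar p)-\frac G\tau\Big(\sum_j|U_j(z_j)-U_j(y_j)|+\frac1M\Big). \tag{11}$$

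*Proof:* *Capacity constraints.* Apply Proposition 2 with $\zeta=0$. Since $Ay\le\mathbf 1$ and $\sum_{t,k}v_k(\xi_k^t)\le\tau nM^3\le M^5$, we get $p_i^\tau B_i^\tau\le M^5$ for every link.

If $\sum_jA_{ij}\le1/(2M^2)$, then $X_i^t\le0$ for all $t$ by (4). Otherwise $B_i^\tau\ge M^{-7}$, so $p_i^\tau/p_{\min}\le M^{19}$ and $Q_i^\tau\le14hKB_i^\tau$. The queue update gives $\sum_{t=1}^\tau u_i^t\le Q_i^\tau+\frac52B_i^\tau$. Also

$$\sum_{t=1}^\tau Y_i^t=X_i^\tau-X_i^0-F_i^\tau\ge-\tfrac54B_i^\tau .$$

In both cases,

$$\sum_{t=1}^\tau X_i^t\le(14hK+4)B_i^\tau\le\kappa\,(Ab^\tau)_i .$$

By (3), this says that $Ay^+\le\mathbf 1$.

*Cost of the correction in (3).* For the analysis only, modify the fill levels of each source as follows. Let $a$ and $a'$ be the last active pieces of its upper and lower chains in iteration $\tau$.

- If $a\ge2$, then $Z_{a-1}^\tau\ge\Theta\omega_{a-1}$. By (10), upper piece $a-1$ was full in at least $\Theta/2\ge4\kappa$ iterations. Empty it in $4\kappa$ of them. This loses value at most $4\kappa\omega_{a-1}\le\Theta\omega_{a-1}$.
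- Fill the inactive lower piece $a'+1$ in $\kappa$ iterations. If $a'\ge2$, this loses value at most $4\gamma\kappa\omega_{a'-1}\le\Theta\omega_{a'-1}$. If $a'=1$, it loses at most $2\kappa M^{-3}$.

The width $b_j^\tau=s_a+s_{a'}$ is at most $4\rho_{a-1}+\rho_{a'+1}$ if $a\ge2$, and it equals $\rho_{a'+1}$ if $a=1$. The modification therefore lowers $\sum_tx_j^t$ by at least $\kappa b_j^\tau$. Hence $y_j^+$ is at least the average of the modified rates, each of which exceeds $y_j/2$.

Let $\mathcal C$ consist of the next-to-last active piece of every chain that has one. By monotonicity, concavity and (5),

$$\tau U(y^+)\ge\tau U(y)+\sum_{t,k}v_k(\xi_k^t)-\Theta\sum_{k\in\mathcal C}\omega_k-2\kappa M^{-2}. \tag{12}$$

*Comparison.* Let $\hat z=y+(z-y)/8$. Represent $\hat z_j$ by filling the pieces of one chain in order, which does not require the spare piece. The resulting levels $\zeta$ satisfy $z(\zeta)=\hat z$ and $\sum_kv_k(\zeta_k)=U(\hat z)-U(y)$.

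Every $k\in\mathcal C$ has $Z_k^\tau\ge\Theta\omega_k$. If $\zeta_k=0$, its cost in (12) is therefore cancelled by the term $-Z_k^\tau$ in Proposition 2. Combining (12) with Propositions 2 and 3 gives

$$\tau\big(\mathcal L(\hat z,\bar p)-U(y^+)\big)\le14L\gamma\Theta\sum_{k:\ \zeta_k>0}\omega_k+2\kappa M^{-2}+M^{-1}.$$

Suppose that source $j$ has $\zeta_k>0$ exactly for pieces $1,\dots,r$ of one chain. If $r=1$, their worth is at most $M^{-3}$. If $r\ge2$, then $s_r\le3s_{r-1}\le|z_j-y_j|$. Since $\omega_k\le\gamma|v_k(1)|$, their total worth is then at most $\gamma|U_j(z_j)-U_j(y_j)|$.

Finally, concavity and $Ay\le\mathbf 1$ give $\mathcal L(\hat z,\bar p)\ge\frac78U(y)+\frac18\mathcal L(z,\bar p)$. These bounds yield (11). ∎

*2) Convergence Rate:* We now choose the parameters and restart.

***Theorem 1:*** Let Assumption 1 hold, let $0<\epsilon<1$, and let $N\ge\max\{2,n,m,\Lambda,1/\alpha,1/\epsilon\}$. With parameters that depend only on $\alpha$, $\beta$, $\epsilon$ and $N$, the method returns an $\epsilon$-optimal allocation after

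$$O\Big(\frac{\log^4N}{\sqrt{\alpha\epsilon}}\Big)$$

rounds.

*Proof:* Start from $y=\mathbf 1/N$ and run $S=\lceil16\ln(2N^{\beta+4})\rceil$ stages, each of length

$$\tau=\Big\lceil\frac{64(1+\sqrt\beta)\,G}{\sqrt{\alpha\epsilon}}\Big\rceil .$$

Take $M$ to be the least power of two that is at least $64N^4$ and $N(2^{S+1}N)^{\beta+1}$ and for which $\tau\le M$. Since $\tau=O(N\log^3M)$, we have $\log M=O(\log N)$. By Proposition 4, a stage at most halves each rate. Hence Assumption 2 holds at the start of every stage and after the last one. The total number of rounds is $O(S\tau)$, as claimed.

The first unit vector is feasible, so optimality of $x^*$ gives $W\ge U_1'(x_1^*)\ge1/\Lambda$. Thus $\epsilon W\ge N^{-2}$. The initial gap is at most $n\Lambda N^\beta\le N^{\beta+2}$.

Consider a stage with gap $E=U(x^*)-U(y)$, and define

$$D_j=U_j(x_j^*)-U_j(y_j)-U_j'(x_j^*)(x_j^*-y_j)\ge0 .$$

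Optimality of $x^*$ gives $\sum_jD_j\le E$. Put $w_j^*=x_j^*U_j'(x_j^*)$ and $\eta_j=[1-y_j/x_j^*]_+$. For $s\le x_j^*$, Assumption 1 gives

$$U_j'(s)\ge U_j'(x_j^*)(x_j^*/s)^\alpha\ge U_j'(x_j^*)\big(1+\alpha(1-s/x_j^*)\big).$$

Integrating shows that $D_j\ge\alpha w_j^*\eta_j^2/2$. Moreover, $[U_j(x_j^*)-U_j(y_j)]_+\le D_j+w_j^*\eta_j$. By the Cauchy–Schwarz inequality,

$$\sum_j|U_j(x_j^*)-U_j(y_j)|=2\sum_j[U_j(x_j^*)-U_j(y_j)]_+-E\le E+\sqrt{8WE/\alpha}.$$

Apply (11) with $z=x^*$, noting that $\mathcal L(x^*,\bar p)\ge U(x^*)$ and $G/\tau\le1/64$. The next gap satisfies

$$E^+\le\tfrac78E+\frac G\tau\Big(E+\sqrt{8WE/\alpha}+\frac1M\Big)\le\tfrac{15}{16}E+\frac{64G^2W}{\alpha\tau^2}+\frac1M\le\tfrac{15}{16}E+\frac{\epsilon W}{32}.$$

After $S$ stages the gap is at most $1/(2N^2)+\epsilon W/2\le\epsilon W$. ∎

***Corollary 1:*** Let $U_j=w_j\ln x_j$ with $\Lambda^{-1}\le w_j\le\Lambda$.

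(a) Run one more stage from the output $y$ of Theorem 1, and let $\hat p=\bar p+(N/M)\mathbf 1$. Then $d(\hat p)-U(y)\le13\epsilon W$.

(b) If all $w_j=1$ and $0<\delta\le1$, then $O\big(\sqrt n\,\delta^{-1}\log^4(2nm/\delta)\big)$ rounds give a feasible $x$ with $|x_j/x_j^*-1|\le\delta$ for every $j$.

*Proof:* (a) Let $z_j=w_j/(A^\top\hat p)_j\le M$ and $\Gamma=d(\hat p)-U(y)$. Then

$$\mathcal L(z,\bar p)\ge d(\hat p)-mN/M\ge d(\hat p)-\epsilon W .$$

With $r_j=y_j/z_j$ and $\psi(r)=r-1-\ln r$, we have

$$\Gamma=\sum_jw_j\psi(r_j)+\hat p\cdot(\mathbf 1-Ay).$$

The inequality $|\ln r|\le\psi(r)+\sqrt{2\psi(r)}$ therefore gives $\sum_j|U_j(z_j)-U_j(y_j)|\le\Gamma+\sqrt{2W\Gamma}$. Since $U(y^+)-U(y)\le\epsilon W$, (11) yields

$$\frac\Gamma8\le\frac98\epsilon W+\frac{\sqrt\epsilon}{64}\big(\Gamma+\sqrt{2W\Gamma}\big)+\frac{\epsilon W}{64}.$$

Using $\sqrt{2\epsilon W\Gamma}\le\Gamma+\epsilon W/2$ gives the claim.

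(b) Take $\epsilon=\delta^2/(4n)$. As in the proof of Theorem 1, $\sum_j\psi(x_j/x_j^*)\le\epsilon n=\delta^2/4$. But $\psi(r)>\delta^2/4$ whenever $|r-1|>\delta$. ∎

Rescaling $\hat p$ to have sum $W$ cannot increase $d$. Part (a) therefore also maximizes $\sum_jw_j\ln(A^\top p)_j$ over the simplex, within $13\epsilon W$, using $O(\epsilon^{-1/2}\log^4N)$ products with $A$ and $A^\top$. This is the log-optimal portfolio and Poisson likelihood problem, for which the classical multiplicative iteration has a bound of order $\epsilon^{-1}\log m$ [15], [16].

## IV. LOWER BOUND

We now allow messages of unlimited size, unlimited local computation and shared randomness. Everyone knows the routes and the utilities, and each link initially knows its own capacity. To account for global aids such as an exact line search, we also allow a coordinator who sees the entire instance and broadcasts $J$ bits at no cost.

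***Theorem 2:*** For every $\beta>0$ there is $c>0$ with the following property. Let $0<\alpha\le\beta$, let $0<\epsilon\le c\alpha$, and let $J\ge0$ be an integer. There is a connected network with $O((J+1)/\sqrt{\alpha\epsilon})$ sources, all with $U_j'(x)=x^{-\alpha}$, having at most two sources per link and at most four links per route. For every algorithm that runs for at most $c/\sqrt{\alpha\epsilon}$ rounds on this network, there are capacities in $\{2,4\}$ for which its output is $\epsilon$-optimal with probability less than $1/2$.

*Proof:* We use unnormalized units, in which a link bounds the sum of the rates crossing it. Let $k$ be the largest even integer not exceeding $2^{-\beta-7}/\sqrt{\alpha\epsilon}$. For small enough $c$, we have $k\ge\max\{2,\,1/\alpha,\,c/\sqrt{\alpha\epsilon}\}$.

A *block* has sources $0,\dots,2k+1$. Each source has a private link of capacity 2, and each pair of consecutive sources shares a link. All shared links have capacity 2, with one exception of capacity 4. The exception is link $(0,1)$ in a block of type 0, and link $(2k,2k+1)$ in a block of type 1.

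Take $P=8J+24$ blocks with independent uniform types. Connect the sources numbered 0 in consecutive blocks by links of capacity 4. All constraints of capacity 4 are implied by the private links.

In each block, one end source is thus decoupled and has optimal rate 2. The other $2k+1$ sources form a path. Their optimal rates alternate as $1+\lambda,\,1-\lambda,\dots,1+\lambda$, where

$$\Big(\frac{1+\lambda}{1-\lambda}\Big)^\alpha=1+\frac1k .$$

To verify this, let $g=(1+\lambda)^{-\alpha}$ and number the links of the path $1,\dots,2k$. Give link $2i$ the price $ig/k$ and link $2i+1$ the price $(1-i/k)g$. These links are tight, their prices are nonnegative, and the route prices alternate between $g$ and $(1+1/k)g$. These are the marginal utilities, so the optimality conditions hold.

Since $\lambda=\tanh\big(\ln(1+1/k)/(2\alpha)\big)$ and $\alpha k\ge1$, we have $1/(8\alpha k)\le\lambda\le1/2$. All optimal rates lie in $[1/2,2]$, and so $W\le2^{\beta+3}Pk$. Strong concavity on $(0,2]$ shows that every feasible $x$ satisfies

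$$U(x^*)-U(x)\ge2^{-\beta-2}\alpha\,\|x-x^*\|_2^2. \tag{13}$$

Call source $j$ of a block *central* if $k/2<j\le3k/2$. A central source is more than $k$ hops from every link whose capacity depends on the types. Fix the random bits of the algorithm. The outputs of all central sources then depend only on the coordinator's message.

In each block, guess the type whose optimal central rates are nearer to the output. The two candidates differ by $2\lambda$ in each of $k$ coordinates. A wrong guess therefore contributes at least $k\lambda^2$ to $\|x-x^*\|_2^2$.

For a fixed message, Hoeffding's inequality shows that at most $P/4$ guesses are wrong with probability at most $e^{-P/8}$. There are fewer than $2^{J+1}$ messages. Thus, with probability greater than $1/2$, every message gives more than $P/4$ wrong guesses. In that event the output is either infeasible or, by (13), satisfies

$$\frac{U(x^*)-U(x)}W\ge2^{-2\beta-7}\alpha\lambda^2\ge\frac{2^{-2\beta-13}}{\alpha k^2}\ge2\epsilon .$$

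Averaging over the random bits shows that some fixed choice of types makes the algorithm fail with probability greater than $1/2$. ∎

Theorem 2 is consistent with the superlinear rates of [1] and [2], which count outer iterations on a fixed network. It shows that, once the inner iterations are counted, no Newton-type method for NUM can improve the worst-case guarantee of Theorem 1 by more than logarithmic factors.

## V. CONCLUSIONS

For fixed routes and relative risk aversion in $[\alpha,\beta]$, the worst-case round complexity of NUM at accuracy $\epsilon\le c(\beta)\alpha$ is $1/\sqrt{\alpha\epsilon}$, up to logarithmic factors. It is attained with the communication pattern of the dual subgradient method, because each source can discover locally how far it needs to move.

The analysis assumes synchronous updates, exact arithmetic and commonly known bounds on the parameters. Its constants are large and grow exponentially with $\beta$, and no numerical performance is claimed. Reducing the logarithmic factors, and treating asynchronous updates or multipath routing, are left open.
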